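\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\dG}{\mathrm d\Gamma}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\title{Local asymptotic normality and the resolution limit of Fermi seas}
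\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ground states of the $XX$ chain in different magnetic fields can be distinguished on $n$ sites
with super-exponentially small error. We determine how close such states can be while
remaining distinguishable, and we identify the full statistical problem at that scale.

We consider ground states of one band of free fermions on $\Z^d$, with a regular Fermi surface
that depends smoothly and non-degenerately on finitely many parameters. A single copy is
observed in a convex region of linear size $n$. We prove that on the parameter scale
$n^{-(d+1)/2}$ the local states can be converted by quantum channels, in both directions and with
vanishing trace-norm error, into a Gaussian model: coherent states of the chiral current on an
interval. The limit is the same in every dimension, up to one explicit matrix given by an
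integral over the Fermi surface. This yields the threshold for state discrimination, the limits of
the fidelity and of the Petz R\'enyi divergences of order in $(0,1)$, and the exact local minimax
mean square error. For the $XX$ chain in a field $|h|<1$ this error is $4(1-h^2)/n^2$ to leading
order. It is attained by measuring each spin separately and averaging with semicircular weights.
\end{abstract}

\section{Introduction}

Suppose that an experimenter has access to a finite part of an extended quantum system in its
ground state, and wants to find the value of a parameter in the Hamiltonian. The sites play the
role of samples, but they are correlated, and intuition from independent samples may fail.
Bunth, Mar\'oti, Mosonyi and Zimbor\'as \cite{BMMZ} found an instance of this in the $XX$ chain.
They showed that the hypotheses $h\le h_0$ and $h\ge h_1$ about the magnetic field, where
$-1<h_0<h_1<1$, can be tested on $n$ sites with both errors at most $e^{-cn\log n}$. This happens
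although the local density operators are invertible for every $|h|<1$. The result was extended
to chains with several modes per site in \cite{MM}. For quasi-free states with symbols bounded
away from $0$ and $1$, by contrast, the errors decay exponentially \cite{MHOF}.

In these works the hypotheses are fixed as $n$ grows. This leaves open how small $h_1-h_0$ may
be, how accurately $h$ can be determined, and which measurement is best. For $n$ independent
copies of a finite-dimensional system, such questions are answered together by \emph{local
asymptotic normality}. On the scale $n^{-1/2}$ the states can be converted into displaced
Gaussian states and back, so every local decision problem reduces to a Gaussian one
\cite{GK,KG}; see \cite{GJ} for a weaker notion of convergence. There are versions for the output
of mixing quantum Markov chains, with the same scale \cite{GKi}. Ground states with a Fermi
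surface have slowly decaying correlations and lie outside these settings.

We prove local asymptotic normality for the ground states of one band of free fermions on $\Z^d$,
restricted to a dilated convex region $n\Omega$. We assume that the Fermi surface $S$ is
regular and depends smoothly on $\theta\in\R^p$, with linearly independent normal velocities
$v_1,\dots,v_p$. The local scale is $n^{-(d+1)/2}$, whereas the same number of independent sites
would give $n^{-d/2}$. The limit consists of $p$ copies of one universal Gaussian model with
infinitely many modes. The dimension, the dispersion relation and the region enter only through
\begin{equation}\label{G}
G_{ab}:=\frac1{(2\pi)^{d-1}}\int_S v_a(k)v_b(k)
\Big(\int_{N(k)^\perp}\ell(y,k)^2\,dy\Big)\,dS(k).
\end{equation}
Here $N(k)$ is the unit normal of $S$, and $\ell(y,k)$ is the length of the chord
$\Omega\cap(y+\R N(k))$. For the local states at $\theta_0+n^{-(d+1)/2}u$ and $\theta_0$, and with
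$t^2=u\cdot Gu$, we obtain
\[
D(\rho\|\sigma)\to\frac{t^2}{12},\qquad
\|\sqrt\rho\sqrt\sigma\|_1\to e^{-t^2/64},\qquad
\Tr\sqrt\rho\sqrt\sigma\to e^{-(\frac1{32}-\frac1{8\pi^2})t^2}.
\]
The local minimax mean square error over all measurements is $8\,n^{-(d+1)}\Tr G^{-1}$ to leading
order. For the $XX$ chain this is Heisenberg scaling with a sharp constant, and a fixed product
measurement attains it throughout the gapless phase.

Several ingredients have precedents. Criticality as a resource for estimation was discussed
in \cite{ZPC}. Relative entropies and fidelities of an interval were computed in conformal field
theory by the replica method, and compared with numerics for spin chains, in \cite{Las,RC,ZRC}.
For $d=1$ our constants $1/12$ and $1/64$ are those suggested by the short-interval limit of such
calculations. The relative entropy of coherent states of the continuum chiral current is known
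rigorously \cite{Longo}. The picture of a Fermi surface as a family of one-dimensional chiral
channels is familiar from bosonization and from the study of entanglement \cite{Luther,Swingle}.
Gaussian fluctuations of smooth one-body observables are also familiar \cite{ML,Sosh}. To our
knowledge, what is new is the proof that these fluctuations carry \emph{all} the information
that the lattice state in the region has about the local parameter, together with the optimality
statements that follow from it.

Section \ref{sec:prelim} introduces the states, the notion of convergence and the limit model.
Section \ref{sec:lan} states and proves the main theorem. Section \ref{sec:appl} applies it to
testing and estimation, and Section \ref{sec:class} shows that the limit is not classical. Two
calculations are deferred to the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fermi seas}

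Let $\T^d=(\R/2\pi\Z)^d$. We write $\hat\psi(k)=\sum_x\psi(x)e^{-ik\cdot x}$ on $\Z^d$ and
$\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ on $\R^d$. Let $\Theta\subseteq\R^p$ be open, let
$\varepsilon$ be a smooth real function on $\T^d\times\Theta$, and put
\[
\cF_\theta:=\{k:\varepsilon(k,\theta)<0\},\qquad S_\theta:=\{k:\varepsilon(k,\theta)=0\}.
\]
Let $P_\theta$ be the projection on $\ell^2(\Z^d)$ that multiplies $\hat\psi$ by
$1_{\cF_\theta}$. The gauge-invariant quasi-free state $\omega_\theta$ with symbol $P_\theta$ is
the ground state of the hopping Hamiltonian with dispersion $\varepsilon(\cdot,\theta)$. We refer
to \cite{BMMZ} for quasi-free states and their relation to spin chains.

We fix $\theta_0\in\Theta$ and $\Omega\subset\R^d$, and assume the following throughout.
\begin{itemize}
\item[(A1)] $S:=S_{\theta_0}$ is non-empty, and $\nabla_k\varepsilon\neq0$ on $S$.
\item[(A2)] The functions $v_a:=-\partial_{\theta_a}\varepsilon/|\nabla_k\varepsilon|$,
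$a=1,\dots,p$, are linearly independent on $S$.
\item[(A3)] $\Omega$ is non-empty, bounded, open and convex.
\end{itemize}
Put $N:=\nabla_k\varepsilon/|\nabla_k\varepsilon|$, $v_u:=\sum_au_av_a$ and $r_n:=n^{(d+1)/2}$.
By (A2), the matrix $G$ in \eqref{G} is positive definite. If $d=1$, then $dS$ and $dy$ are
counting measures, and $G_{ab}=|\Omega|^2\sum_{k\in S}v_a(k)v_b(k)$.

Let $\rho_{n,\theta}$ be the density operator of $\omega_\theta$ on
$\Lambda_n:=n\Omega\cap\Z^d$. It is quasi-free, and its symbol $Q_\theta$ is the compression of
$P_\theta$ to $\ell^2(\Lambda_n)$. With $e_k(x):=e^{ik\cdot x}$, $x\in\Lambda_n$, we have for
$\theta$ near $\theta_0$
\begin{equation}\label{Qdot}
Q_\theta=\frac1{(2\pi)^d}\int_{\cF_\theta}\pr{e_k}\,dk,\qquad
\partial_aQ_\theta=\frac1{(2\pi)^d}\int_{S_\theta}v_a\pr{e_k}\,dS .
\end{equation}
A non-zero trigonometric polynomial cannot vanish on an open set, so $0<Q_\theta<1$. The relative
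entropy of quasi-free states with symbols $Q'$ and $Q$ is
\begin{equation}\label{relent}
\Tr\big[Q'(\log Q'-\log Q)+(1-Q')(\log(1-Q')-\log(1-Q))\big].
\end{equation}
For a matrix $X$ with finitely many non-zero entries, let $\dG(X):=\sum X_{xy}a_x^*a_y$ and
$B_\theta(X):=\dG(X)-\Tr P_\theta X$. Writing $\bar P=1-P$, we have
\begin{equation}\label{wick}
\omega_\theta\big(B_\theta(X)B_\theta(Y)\big)=\Tr P_\theta X\bar P_\theta Y,\qquad
e^{i\dG(X)}\dG(Y)e^{-i\dG(X)}=\dG(e^{iX}Ye^{-iX}).
\end{equation}

\subsection{Comparison of quantum statistical models}

A \emph{channel} is the predual of a normal unital completely positive map between von Neumann
algebras. The \emph{Le Cam distance} of two families of normal states indexed by $\cU$ is
\[
\Delta_\cU\big((\rho_u),(\sigma_u)\big):=\max\Big\{
\inf_T\sup_{u\in\cU}\|T\rho_u-\sigma_u\|_1,\ \inf_{T'}\sup_{u\in\cU}\|T'\sigma_u-\rho_u\|_1\Big\},
\]
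where $T,T'$ are channels. It satisfies the triangle inequality. When it is small, every
measurement on one family can be simulated on the other with a small error.

Let $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$, and let
$\mathrm{err}(\rho,\sigma):=1-\frac12\|\rho-\sigma\|_1$ be the minimal sum of the type I and type
II error probabilities. We use the joint lower semicontinuity of the relative entropy $D$,
Pinsker's inequality $\|\rho-\sigma\|_1^2\le2D(\rho\|\sigma)$, and
$\mathrm{err}\ge F^2/2\ge e^{-D}/2$. We also need two deeper facts.
\begin{itemize}
\item[(R)] \emph{Universal recovery} \cite{JRSWW}. Let $\sigma$ be an invertible density operator
on a finite-dimensional space, and let $T$ be a channel into the density operators on a separable
Hilbert space. There is a channel $T'$, depending only on $\sigma$ and $T$, such that
$\frac14\|\rho-T'T\rho\|_1^2\le D(\rho\|\sigma)-D(T\rho\|T\sigma)$ for all $\rho$.
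\item[(M)] \emph{Martingale convergence} \cite{HT}. Let $\cM_1\subseteq\cM_2\subseteq\cdots$
generate a von Neumann algebra $\cM$ with a faithful normal state. The generalized conditional
expectations $\cM\to\cM_j$ of that state are normal unital completely positive maps, and they
converge pointwise strongly to the identity.
\end{itemize}

\subsection{The Gaussian model}\label{sec:gauss}

The chiral current is the free Bose field $J(f)$, $f\in C_c^\infty(\R;\R)$, with vacuum two-point
function
\[
c(f_1,f_2):=\frac1{4\pi^2}\int_0^\infty\xi\,\overline{\hat f_1(\xi)}\hat f_2(\xi)\,d\xi .
\]
This form is invariant under translations and dilations. Let $\cM$ be the von Neumann algebra
generated by the $e^{iJ(f)}$ with $f$ supported in $(0,1)$. The vacuum is faithful on $\cM$ by the
Reeh--Schlieder theorem. Fix a test function $f_0$ with $f_0(x)=x$ on $[0,1]$. Applying
$e^{itJ(f_0)}$ to the vacuum vector gives a normal state $\varphi_t$ on $\cM$, norm continuous in
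$t$, with
\begin{equation}\label{gauss}
\varphi_t\big(e^{iJ(f_1)}\cdots e^{iJ(f_r)}\big)=
\exp\Big(\frac{it}{2\pi}\sum_l\int f_l-\frac12\sum_lc(f_l,f_l)-\sum_{l<m}c(f_l,f_m)\Big).
\end{equation}
The limit model is $\Phi_t:=\varphi_{t_1}\otimes\cdots\otimes\varphi_{t_p}$, $t\in\R^p$.

The vacuum of an interval is thermal in the coordinate $s=\log\frac x{1-x}$, see \cite{HL}. For
$\nu>0$ put
\[
\check f(\nu):=\frac{\sqrt\nu}{2\pi}\int_\R f(x(s))e^{-i\nu s}ds,\qquad
\cN(\nu):=\frac1{e^{2\pi\nu}-1},\qquad \zeta(\nu):=\frac{\sqrt\nu}{2\sinh\pi\nu}.
\]
As we recall in Appendix \ref{app:interval},
\begin{equation}\label{thermal}
c(f_1,f_2)=\int_0^\infty\big[(1+\cN)\overline{\check f_1}\check f_2
+\cN\check f_1\overline{\check f_2}\,\big]d\nu,\qquad
\frac1{2\pi}\int f=2\,\mathrm{Re}\int_0^\infty\zeta\check f\,d\nu .
\end{equation}
Thus $c(f,f)^{1/2}$ is equivalent to the $H^{1/2}$ norm in the variable $s$, and $f\mapsto\check f$
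identifies the completion $\cK$ of the test functions with $L^2(\R_+,(1+2\cN)d\nu)$, regarded as a
real space. The operators $e^{iJ(f)}\in\cM$ and formula \eqref{gauss} extend to $f\in\cK$.

Divide $(2^{-j},2^j]$ into intervals $I$ of length $2^{-j}$, and let $\cK_j$ be the complex span
of the functions $\zeta1_I$. These spaces increase and have dense union in $\cK$. They generate
the algebras $\cM_j\subset\cM$ of finitely many bosonic modes. Denote the restrictions of our
states to $\cM_j$ and $\cM_j^{\otimes p}$ by $\varphi_t^{(j)}$ and $\Phi_t^{(j)}$. By (M), there are
channels under which the images of $\Phi^{(j)}_t$ converge weakly to $\Phi_t$. By Mazur's lemma,
convex combinations of them give norm convergence for finitely many $t$. Hence
\begin{equation}\label{mart}
\lim_{j\to\infty}\Delta_\cU\big((\Phi^{(j)}_t),(\Phi_t)\big)=0\qquad\text{for finite }\cU .
\end{equation}

By \eqref{thermal} and the mean value theorem, $\varphi_t^{(j)}$ is a product over $I$ of thermal
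states proportional to $e^{-2\pi\nu_Ib^*b}$, with $\nu_I\in I$, displaced by
$t(\int_I\zeta^2)^{1/2}$. For a thermal state $\tau\propto e^{-\beta b^*b}$ and its displacement
$\tau_z$, the standard one-mode formulas read
\begin{equation}\label{onemode}
\begin{gathered}
D(\tau_z\|\tau)=\beta|z|^2,\qquad -\log F(\tau_z,\tau)=\tfrac12|z|^2\tanh\tfrac\beta2,\\
-\log\Tr\tau_z^\alpha\tau^{1-\alpha}
=2|z|^2\,\frac{\sinh(\alpha\beta/2)\sinh((1-\alpha)\beta/2)}{\sinh(\beta/2)} .
\end{gathered}
\end{equation}
As $j\to\infty$, the sums over $I$ become integrals against $\zeta^2d\nu$ with $\beta=2\pi\nu$. We
will need
\begin{equation}\label{integrals}
\int_0^\infty2\pi\nu\,\zeta^2d\nu=\frac1{12},\qquad
\int_0^\infty\tanh(\pi\nu)\,\zeta^2d\nu=\frac1{32},\qquad
\int_0^\infty\tanh\Big(\frac{\pi\nu}2\Big)\zeta^2d\nu=\frac1{32}-\frac1{8\pi^2}.
\end{equation}

\section{Local asymptotic normality}\label{sec:lan}

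Write $\rho_n^u:=\rho_{n,\theta_0+u/r_n}$. Our main result is the following.

\begin{thm}\label{thm:main}
Assume (A1)--(A3). There are channels $T_n$ and $T_n'$, which may depend on $\theta_0$ but not on
$u$, such that for every $R>0$
\[
\lim_{n\to\infty}\sup_{|u|\le R}\big\|T_n\rho_n^u-\Phi_{G^{1/2}u}\big\|_1=0,\qquad
\lim_{n\to\infty}\sup_{|u|\le R}\big\|T_n'\Phi_{G^{1/2}u}-\rho_n^u\big\|_1=0 .
\]
\end{thm}

The idea is as follows. The region resolves momenta on the scale $1/n$, where the Fermi sea looks
like a half-space. A half-space describes independent chiral fermions on the lines normal to its
boundary, and moving the boundary displaces their currents. A central limit theorem for these
currents gives the channels $T_n$ (Lemmas \ref{lem:clt} and \ref{lem:channel}). For the reverse
direction we show that $T_n$ loses almost no relative entropy, and apply (R). This requires the
exact asymptotics of the relative entropy on the lattice (Proposition \ref{prop:entropy}). The
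difficulty is that most eigenvalues of $Q_\theta$ are extremely close to $0$ or $1$, where
\eqref{relent} is singular. We control these eigenvalues first.

\begin{lemma}\label{lem:tail}
Let $M(\lambda):=\lambda^{-3/4}+(1-\lambda)^{-3/4}$. For every $R>0$ there is a constant $C$ with
the following property. If $n$ is large, $\theta$ is close to $\theta_0$, and
$|\theta'-\theta|\le R/n$, then $Q=Q_\theta$ and $A=\partial_aQ_{\theta'}$ satisfy
\[
\|A\|\le Cn,\qquad \Tr M(Q)AM(Q)A\le Cn^{d+1}.
\]
\end{lemma}

\begin{proof}
Put $Z:=\int_{S_{\theta'}}\pr{e_k}\,dS$. We claim that for $0<\delta\le1$ and $k\in S_{\theta'}$,
\begin{equation}\label{twobounds}
\pr{e_k}\le Cn^d\delta^{-1/8}(Q+\delta),\qquad Z\le Cn\,\delta^{-1/8}(Q+\delta).
\end{equation}
If $\psi\in\ell^2(\Lambda_n)$, then $\hat\psi(k)=\langle e_k,\psi\rangle$ is a trigonometric
polynomial of degree $O(n)$ in each variable. By (A1), each $k\in S_{\theta'}$ is within distance
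$O(1/n)$ of a cube $I_1\times\cdots\times I_d\subset\cF_\theta$ of side $1/n$. Apply Lemma
\ref{lem:extrap} in each variable with $\eta=1/(8d)$. Since
$\prod_i(1_{I_i}+\delta)\le1_{\cF_\theta}+2^d\delta$, this gives the first bound.

For the second, cover $S_{\theta'}$ by a bounded number of graphs over coordinate hyperplanes, on
each of which the derivative of $\varepsilon$ in the remaining coordinate is bounded away from zero.
The coordinate line through a point of such a graph contains an interval of length $1/n$ in
$\cF_\theta$, at distance $O(1/n)$ from the point. Apply Lemma \ref{lem:extrap} on each line with
$\eta=1/8$, and integrate over the hyperplane. This proves \eqref{twobounds}.

By \eqref{twobounds}, the operator $Z^{1/2}(Q+\delta)^{-1}Z^{1/2}$ has trace at most
$Cn^d\delta^{-1/8}$ and norm at most $Cn\delta^{-1/8}$. The same holds with $1-Q$ in place of $Q$,
by using the complement of $\cF_\theta$. Now
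\[
\lambda^{-3/4}\le\int_0^1\frac{\delta^{-3/4}}{\lambda+\delta}\,d\delta\quad(0<\lambda\le1),
\qquad \int_0^1\delta^{-7/8}d\delta<\infty .
\]
So $Y:=Z^{1/2}M(Q)Z^{1/2}$ satisfies $\Tr Y\le Cn^d$ and $\|Y\|\le Cn$. Hence
$\Tr M(Q)ZM(Q)Z=\Tr Y^2\le Cn^{d+1}$.

Finally, $\pm A\le CZ$ by \eqref{Qdot}. If $\pm A'\le Z'$, then
$\Tr Z'^2-\Tr A'^2=\Tr(Z'-A')(Z'+A')\ge0$. We apply this after multiplying $A$ and $CZ$ by
$M(Q)^{1/2}$ on both sides. The norm bound is \eqref{twobounds} with $\delta=1$.
\end{proof}

\begin{prop}\label{prop:entropy}
If $\theta_n\to\theta_0$ and $|\delta_n|=O(1/n)$, then
\[
D(\rho_{n,\theta_n+\delta_n}\|\rho_{n,\theta_n})
=n^{d+1}\Big(\frac1{12}\,\delta_n\cdot G\delta_n+o(|\delta_n|^2)\Big).
\]
\end{prop}

\begin{proof}
Let $\cL(\lambda):=\log\frac\lambda{1-\lambda}$, with divided difference
$\cL^{[1]}(\lambda,\lambda')=\frac{\cL(\lambda)-\cL(\lambda')}{\lambda-\lambda'}$. In an eigenbasis
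of $Q$, with eigenvalues $\lambda_i$, put
$H_Q(A,B):=\sum_{i,j}\cL^{[1]}(\lambda_i,\lambda_j)A_{ij}B_{ji}$. Let
$Q(t):=Q_{\theta_n+t\delta_n}$. The derivative of \eqref{relent} with $Q'=Q(t)$, $Q=Q(0)$ is
$\Tr\dot Q(t)[\cL(Q(t))-\cL(Q(0))]$. Therefore the relative entropy equals
\[
\int_0^1dt\int_0^tds\;H_{Q(s)}\big(\dot Q(t),\dot Q(s)\big).
\]
It suffices to prove that for all sequences $\theta_n,\theta_n'\to\theta_0$ with
$|\theta_n'-\theta_n|=O(1/n)$,
\begin{equation}\label{bkm}
n^{-d-1}H_Q(A,B)\to\tfrac16G_{ab},\qquad
Q=Q_{\theta_n},\quad A=\partial_aQ_{\theta_n'},\quad B=\partial_bQ_{\theta_n}.
\end{equation}
Indeed, since the sequences are arbitrary, the convergence is then uniform in $s$ and $t$. Passing
to a subsequence, we may assume that $n(\theta_n'-\theta_n)\to w$.

Consider the complex measures $\mu_n:=n^{-d-1}\sum_{i,j}A_{ij}B_{ji}\,\delta_{(\lambda_i,\lambda_j)}$
on $[0,1]^2$. By Lemma \ref{lem:tail} and the Cauchy--Schwarz inequality,
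\begin{equation}\label{ui}
\int M(\lambda)M(\lambda')\,d|\mu_n|\le C .
\end{equation}
By \eqref{Qdot}, their moments are
\begin{equation}\label{moments}
\int\lambda^l\lambda'^m\,d\mu_n=\frac1{(2\pi)^d}\int_{S_{\theta_n}}v_b\;
n^{-d-1}\langle e_k,Q^lAQ^me_k\rangle\,dS .
\end{equation}
The integrand is bounded, because $\|e_k\|^2=O(n^d)$ and $\|A\|=O(n)$. The surfaces
$S_{\theta_n}$ converge smoothly to $S$. It is thus enough to find the limit of the integrand along
points $k_n\in S_{\theta_n}$ with $k_n\to k\in S$.

Define isometries $V_n:\ell^2(\Z^d)\to L^2(\R^d)$ by
$(V_n\psi)(y):=n^{d/2}e^{-ik_n\cdot x}\psi(x)$, where $x=\lfloor ny\rfloor$. For a Schwartz
function $\phi$, put $\phi_n(x):=n^{-d/2}e^{ik_n\cdot x}\phi(x/n)$. Then $V_n\phi_n\to\phi$, and by
Poisson summation $\hat\phi_n$ is the periodization of $n^{d/2}\hat\phi(n(\cdot-k_n))$. If
$\hat\phi$ has compact support in $\{\xi\cdot N(k)<0\}$, then $P_{\theta_n}\phi_n=\phi_n$ for large
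$n$. If it has compact support in the opposite open half-space, then $P_{\theta_n}\phi_n=0$ for
large $n$. So $V_nP_{\theta_n}V_n^*$ converges strongly to the Fourier projection $\Pi$ onto
$\{\xi\cdot N(k)<0\}$. Since $\partial\Omega$ has measure zero, it follows that
\[
V_nQV_n^*\to1_\Omega\Pi1_\Omega\ \text{ strongly},\qquad
n^{-d/2}V_ne_{k_n}\to1_\Omega\ \text{ in }L^2 .
\]
The surfaces $n(S_{\theta_n'}-k_n)$ converge locally smoothly to the hyperplane
$\{\xi\cdot N(k)=\gamma\}$, where $\gamma:=v_w(k)$. Their area in a ball of radius $r\ge1$ is
$O(r^{d-1})$. Hence for $\phi,\phi'\in C_c^\infty(\Omega)$,
\[
\frac1n\langle\phi_n,A\phi_n'\rangle\to\frac{v_a(k)}{(2\pi)^d}\int_{\xi\cdot N=\gamma}
\overline{\hat\phi}\,\hat\phi'
=\frac{v_a(k)}{2\pi}\int_{N^\perp}dy\;
\overline{\int\phi(y+sN)e^{-i\gamma s}ds}\int\phi'(y+sN)e^{-i\gamma s}ds .
\]
As $\|A/n\|$ is bounded, this identifies the weak limit of $V_nAV_n^*/n$ on $L^2(\Omega)$.

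Both limit operators act separately on each chord of $\Omega$ parallel to $N(k)$. After a chord is
rescaled to $(0,1)$, the operator $1_\Omega\Pi1_\Omega$ becomes the compression $\sQ$ to
$L^2(0,1)$ of the projection onto negative frequencies. Therefore
\[
n^{-d-1}\langle e_{k_n},Q^lAQ^me_{k_n}\rangle\to\frac{v_a(k)}{2\pi}\int_{N^\perp}
\ell^2\,\langle1,\sQ^l\psi_{y,k}\rangle\langle\psi_{y,k},\sQ^m1\rangle\,dy,
\]
where $\ell=\ell(y,k)$ and $\psi_{y,k}(x):=e^{i\gamma\ell x}$. Let
$\sigma_\psi(d\lambda):=\langle1,\sQ(d\lambda)\psi\rangle$, where $\sQ(d\lambda)$ is the spectral
measure. By \eqref{ui} and \eqref{moments}, the $\mu_n$ converge weakly on $[0,1]^2$ to
\[
\mu:=\frac1{(2\pi)^{d+1}}\int_Sv_av_b\int_{N^\perp}\ell^2\,
\sigma_{\psi_{y,k}}\otimes\overline{\sigma_{\psi_{y,k}}}\;dy\,dS .
\]
The logarithmic mean dominates the geometric mean, so
$0\le\cL^{[1]}(\lambda,\lambda')\le2(M(\lambda)M(\lambda'))^{2/3}$. By \eqref{ui}, the contribution
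of a small neighbourhood of the boundary of $[0,1]^2$ to $\int\cL^{[1]}d|\mu_n|$ is uniformly small.
Hence $\int\cL^{[1]}d\mu_n\to\int\cL^{[1]}d\mu$. Since $|\psi_{y,k}|=1$, Lemma
\ref{lem:hilbert} gives
\[
\int\cL^{[1]}d\mu=\frac1{(2\pi)^{d+1}}\int_Sv_av_b\int_{N^\perp}\ell^2\,
\frac{4\pi^2}6\,dy\,dS=\frac16G_{ab}.
\]
This is \eqref{bkm}.
\end{proof}

We now turn to the fluctuation fields. Let $\cD$ be the complex span of the symbols
$g(x,k)=f(x)\chi(k)$, where $f\in C_c^\infty(\R^d)$ and $\chi$ is a trigonometric polynomial. Let
$\cD_\Omega$ consist of the real symbols in $\cD$ supported in $\Omega\times\T^d$. Regard $\chi$ as
a Fourier multiplier, and define a linear map $X_n$ on $\cD$ by
\[
X_n(f\chi):=\tfrac12\,n^{-(d-1)/2}\big(f(\cdot/n)\,\chi+\chi\,f(\cdot/n)\big).
\]
Then $X_n(g)^*=X_n(\bar g)$. For $g\in\cD_\Omega$ and large $n$, $\dG(X_n(g))$ is an observable in
$\Lambda_n$. With $\hat g$ the Fourier transform in $x$, put
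\begin{align*}
\cC(g,g')&:=\frac1{(2\pi)^{2d}}\int_S\int_{\R^d}(\xi\cdot N(k))_+\,
\overline{\hat g(\xi,k)}\,\hat g'(\xi,k)\,d\xi\,dS,\\
m_u(g)&:=\frac1{(2\pi)^d}\int_Sv_u(k)\int_{\R^d}g(x,k)\,dx\,dS .
\end{align*}
We have $\Tr P_\theta X_n(g)=n^{-(d-1)/2}(2\pi)^{-d}\sum_x\int_{\cF_\theta}g(x/n,k)\,dk$.
Differentiating in $\theta$ shows that for $\theta_n\to\theta_0$ and $\delta_n\to0$,
\begin{equation}\label{mean}
\Tr(P_{\theta_n+\delta_n}-P_{\theta_n})X_n(g)=r_n\big(m_{\delta_n}(g)+o(|\delta_n|)\big).
\end{equation}
The proof of the next lemma adapts the commutator mechanism of bosonization \cite{ML}.

\begin{lemma}\label{lem:clt}
Let $\theta_n\to\theta_0$, and write $P,\omega,B$ for
$P_{\theta_n},\omega_{\theta_n},B_{\theta_n}$. Then
\begin{equation}\label{cov}
\Tr PX_n(g)^*\bar PX_n(g')\to\cC(g,g'),\qquad g,g'\in\cD .
\end{equation}
For real $g_1,\dots,g_r\in\cD$ and $X_l:=X_n(g_l)$,
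\[
\omega\big(e^{iB(X_1)}\cdots e^{iB(X_r)}\big)\to
\exp\Big(-\frac12\sum_l\cC(g_l,g_l)-\sum_{l<m}\cC(g_l,g_m)\Big).
\]
\end{lemma}

\begin{proof}
For $\xi\in[-\pi n,\pi n]^d$, the momentum kernel of $X_n(f\chi)$ at $(k+\xi/n,k)$ is
\[
\frac{r_n}{(2\pi)^d}\;\frac{\chi(k+\xi/n)+\chi(k)}2\sum_{j\in\Z^d}\hat f(\xi+2\pi nj).
\]
The sum converges to $\hat f(\xi)$ and decays faster than any power of $|\xi|$, uniformly in $n$.
The measure $n\,1\{k\in\cF_{\theta_n},\ k+\xi/n\notin\cF_{\theta_n}\}\,dk$ has mass $O(|\xi|)$ and
converges weakly to $(\xi\cdot N)_+dS$. Dominated convergence gives \eqref{cov}.

We draw two estimates. First, \eqref{cov} gives $\|[P,X_n(g)]\|_2=O(1)$. Second, the $X_n(g)$ are
band matrices with slowly varying entries. So the commutator of two of them has $O(n^d)$ non-zero
entries, each of size $O(n^{-(d-1)}n^{-1})$, and
\begin{equation}\label{comm}
\|[X_n(g),X_n(g')]\|_2=O(n^{-d/2}).
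\end{equation}

We argue by induction on $r$. For $t\in[0,1]$, put
$U_t:=e^{iB(X_1)}\cdots e^{iB(X_{r-1})}e^{itB(X_r)}$ and $y_n(t):=\omega(U_t)$, so that
$y_n'(t)=i\omega(U_tB(X_r))$. Fix $\epsilon>0$. The functions $\hat g$, $g\in\cD$, are dense in
$L^2(|\xi\cdot N|\,d\xi\,dS)$. Approximating $1_{\{\xi\cdot N>0\}}\hat g_r$, we find $g^+\in\cD$
with $\cC(g_r-g^+,g_r-g^+)<\epsilon^2$ and $\cC(\overline{g^+},\overline{g^+})<\epsilon^2$. For
$Y:=X_n(g^+)$ and large $n$, \eqref{cov} gives
\begin{equation}\label{plus}
\|\bar P(X_r-Y)P\|_2<\epsilon,\qquad\|PY\bar P\|_2<\epsilon .
\end{equation}
Let $V:=e^{iX_1}\cdots e^{iX_{r-1}}e^{itX_r}$ and $Y':=VYV^*$. By \eqref{wick}, \eqref{plus} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{loop}
\omega(U_tB(X_r))=\omega(U_tB(Y))+O(\epsilon)
=\omega(B(Y')U_t)+y_n(t)\Tr P(Y'-Y)+O(\epsilon).
\end{equation}
Put $t_l:=1$ for $l<r$ and $t_r:=t$. Duhamel's formula gives
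\[
Y'-Y=i\sum_l\int_0^{t_l}V_{l,s}[X_l,Y]V_{l,s}^*\,ds,\qquad
V_{l,s}:=e^{iX_1}\cdots e^{iX_{l-1}}e^{isX_l}.
\]
By \eqref{comm}, $\|Y'-Y\|_2\to0$. Hence
$|\omega(B(Y')U_t)|\le\|PY'\bar P\|_2\le\epsilon+o(1)$. Also,
$\|V_{l,s}^*PV_{l,s}-P\|_2\le\sum_m\|[P,X_m]\|_2=O(1)$. Using \eqref{comm} again,
\[
\Tr P(Y'-Y)=i\sum_lt_l\Tr P[X_l,Y]+o(1).
\]
Finally, \eqref{cov} and \eqref{plus} give
\[
\Tr P[X_l,Y]=\Tr PX_l\bar PY-\Tr PY\bar PX_l=\cC(g_l,g_r)+O(\epsilon)+o(1).
\]
The constants in $O(\epsilon)$ depend only on $g_1,\dots,g_r$. Insert these estimates in
\eqref{loop} and let $\epsilon\to0$. We obtain, uniformly in $t$,
\[
y_n'(t)=-\Big(\sum_{l<r}\cC(g_l,g_r)+t\,\cC(g_r,g_r)\Big)y_n(t)+o(1).
\]
Integration from $0$ to $1$ completes the induction.
\end{proof}

The next lemma turns such a limit theorem into channels.

\begin{lemma}\label{lem:channel}
Let $W(z)$, $z\in\R^{2m}$, be the Weyl operators of $m$ bosonic modes, and let
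$(\sigma_u)_{u\in\cU}$ be finitely many density operators on these modes. Let $\rho_n^u$ be density
operators and $W_n(z)=W_n(-z)^*$ be unitaries, continuous in $z$, on finite-dimensional spaces.
Suppose that for all $u$ and $r$,
\[
\Tr\rho_n^uW_n(z_1)\cdots W_n(z_r)\to\Tr\sigma_uW(z_1)\cdots W(z_r)
\]
locally in Lebesgue measure on $\R^{2mr}$. Then there are channels $T_n$ with
$\|T_n\rho_n^u-\sigma_u\|_1\to0$ for all $u\in\cU$.
\end{lemma}

\begin{proof}
For each number state $|a\rangle$ there is a Schwartz function $w_a$ with
$K_a:=|0\rangle\langle a|=\int w_a(z)W(z)\,dz$. The operators $K_{n,a}:=\int w_a(z)W_n(z)\,dz$ are
bounded uniformly in $n$. By dominated convergence, the expectation in $\rho_n^u$ of any polynomial
in the $K_{n,a}$ and their adjoints converges to that of the same polynomial in the $K_a$ in
$\sigma_u$.

Fix a finite set $\mathcal A$ of number states. Put
$Z_n:=\sum_{a\in\mathcal A}K_{n,a}^*K_{n,a}$ and $\Pi:=\sum_{a\in\mathcal A}\pr a$. Let
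$q(x):=\min\{1,x^{-1/2}\}$ and $K_{n,a}':=K_{n,a}q(Z_n)$. Then
$\sum_{a\in\mathcal A}K_{n,a}'^*K_{n,a}'\le1$, so
\[
\rho\mapsto\sum_{a,b\in\mathcal A}\Tr(K_{n,a}'\rho K_{n,b}'^*)\,|a\rangle\langle b|
\]
is completely positive and does not increase the trace. Approximate $q$ uniformly by polynomials,
and note that $q(\Pi)=1$. It follows that the image of $\rho_n^u$ converges to $\Pi\sigma_u\Pi$.
Make the map a channel by assigning the missing weight to $\pr0$, and let $\mathcal A$ exhaust the
number states slowly enough as $n\to\infty$.
\end{proof}

\begin{thm}\label{thm:finite}
For every finite set $\cU\subset\R^p$,
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\Delta_\cU\big((\rho_n^u),(\Phi^{(j)}_{G^{1/2}u})\big)=0 .
\]
\end{thm}

\begin{proof}
We may assume that $0\in\cU$ and, after a linear change of parameters, that $G=1$. For $x\in\Omega$
and $k\in S$, let $\ell(x,k)$ be the length of the chord through $x$ with direction $N(k)$. Let
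$\tau(x,k)\in(0,1)$ be the relative position of $x$ on this oriented chord. For real
$f=(f_1,\dots,f_p)\in C_c^\infty(0,1)^p$, define
\begin{equation}\label{gf}
g_f(x,k):=\ell(x,k)\sum_av_a(k)f_a(\tau(x,k))\quad\text{for }x\in\Omega,
\end{equation}
and $g_f:=0$ for $x\notin\Omega$. Plancherel's theorem on $N(k)^\perp$, the dilation invariance of
$c$, and \eqref{G} give
\[
\cC(g_f,g_{f'})=\sum_ac(f_a,f_a'),\qquad m_u(g_f)=\frac1{2\pi}\sum_au_a\int f_a .
\]
These are the covariances and means of the currents in $\Phi_u$.

On functions supported in $\overline\Omega\times S$, both $\cC$ and $m_u$ are continuous in the
norm $(\int_S(\|g\|_2^2+\|N\cdot\nabla_xg\|_2^2)\,dS)^{1/2}$, which is finite for $g_f$. Shrinking
towards an interior point of $\Omega$ and mollifying in $x$ approximates $g_f$ in this norm by
elements of $L^2(S;H_0^1(\Omega))$. In the real part of that space, $\cD_\Omega$ is dense.

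Fix $j$ and a real basis of $\cK_j^p$, and let $W(z)$, $z\in\R^{2m}$, be the corresponding Weyl
operators. By the preceding paragraph, there are symbols $g_1^{(l)},\dots,g_{2m}^{(l)}\in\cD_\Omega$
whose covariances $\cC$ and means $m_u$ converge, as $l\to\infty$, to those of the basis currents in
$\Phi_u$. Put
\[
W_n^{(l)}(z):=\exp\Big(i\sum_{i'=1}^{2m}z_{i'}B_{\theta_0}\big(X_n(g_{i'}^{(l)})\big)\Big).
\]
Let first $n\to\infty$ and then $l\to\infty$. By \eqref{gauss}, \eqref{mean} and Lemma
\ref{lem:clt}, the expectation in $\rho_n^u$ of any product of these unitaries converges pointwise
to that of the $W(z)$ in $\Phi_u^{(j)}$. Local convergence in measure is metrizable. So we can let
$l=l(n)$ grow slowly enough that the hypothesis of Lemma \ref{lem:channel} holds. We obtain
channels $T_n$ with $\|T_n\rho_n^u-\Phi_u^{(j)}\|_1\to0$.

Proposition \ref{prop:entropy} applies because $r_n\ge n$. Together with lower semicontinuity, it
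gives
\[
\limsup_n\big[D(\rho_n^u\|\rho_n^0)-D(T_n\rho_n^u\|T_n\rho_n^0)\big]
\le\frac{|u|^2}{12}-D(\Phi_u^{(j)}\|\Phi_0^{(j)})=:\epsilon_j(u).
\]
By \eqref{onemode} and \eqref{integrals}, $\epsilon_j(u)\to0$ as $j\to\infty$. Let $T_n'$ be the
channel given by (R) for $\rho_n^0$ and $T_n$. It does not depend on $u$, and
\[
\limsup_n\|T_n'\Phi_u^{(j)}-\rho_n^u\|_1=\limsup_n\|T_n'T_n\rho_n^u-\rho_n^u\|_1
\le2\sqrt{\epsilon_j(u)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:finite} and \eqref{mart},
$\Delta_\cU((\rho_n^u),(\Phi_{G^{1/2}u}))\to0$ for every finite $\cU$. Proposition
\ref{prop:entropy} and Pinsker's inequality give $\|\rho_n^u-\rho_n^{u'}\|_1\le C|u-u'|$ for
$|u|,|u'|\le R$ and large $n$. The limit family is norm continuous. Taking $\cU$ to be a fine net,
we get convergence of the Le Cam distance on the ball $\{|u|\le R\}$. A diagonal choice of channels
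works for all $R$.
\end{proof}

\section{Testing and estimation}\label{sec:appl}

We continue to assume (A1)--(A3).

\begin{cor}\label{cor:test}
\leavevmode
\begin{enumerate}
\item Let $\theta_n,\theta_n'\to\theta_0$. Then
$\mathrm{err}(\rho_{n,\theta_n},\rho_{n,\theta_n'})\to0$ if and only if
$r_n|\theta_n-\theta_n'|\to\infty$. If $r_n|\theta_n-\theta_n'|\to0$, the error tends to $1$.
\item Let $u,u'\in\R^p$, $t^2:=(u-u')\cdot G(u-u')$ and $\alpha\in(0,1)$. Then
\begin{gather*}
\mathrm{err}(\rho_n^u,\rho_n^{u'})\to\mathrm{err}(\varphi_t,\varphi_0),\qquad
D(\rho_n^u\|\rho_n^{u'})\to\frac{t^2}{12},\qquad F(\rho_n^u,\rho_n^{u'})\to e^{-t^2/64},\\
\Tr(\rho_n^u)^\alpha(\rho_n^{u'})^{1-\alpha}\to e^{-\kappa_\alpha t^2},\qquad
\kappa_\alpha:=\int_0^\infty
\frac{\nu\sinh(\pi\alpha\nu)\sinh(\pi(1-\alpha)\nu)}{2\sinh^3\pi\nu}\,d\nu .
\end{gather*}
In particular, $\kappa_{1/2}=\frac1{32}-\frac1{8\pi^2}$.
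\end{enumerate}
\end{cor}

\begin{proof}
1. Along a subsequence on which $r_n|\theta_n-\theta_n'|$ is bounded, Proposition
\ref{prop:entropy} bounds the relative entropy, so the error stays away from zero. If
$r_n|\theta_n-\theta_n'|\to0$, use Pinsker's inequality. If $r_n|\theta_n-\theta_n'|\to\infty$, pass
to a subsequence on which the direction of $\theta_n'-\theta_n$ converges to $u$, and choose
$g\in\cD_\Omega$ with $m_u(g)\ne0$. By \eqref{mean} and \eqref{cov}, the two means of $\dG(X_n(g))$
diverge from each other while its variances stay bounded. Chebyshev's inequality finishes the proof.

2. Translations and rotations of the parameter of $\Phi$ are implemented by automorphisms of
$\cM^{\otimes p}$. So the first limit follows from Theorem \ref{thm:main}. The second is Proposition
\ref{prop:entropy}. The quantities $F$ and $\Tr\rho^\alpha\sigma^{1-\alpha}$ do not decrease under
channels. They are also uniformly continuous in trace norm, independently of the dimension, by
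H\"older's inequality and $\|\rho^\alpha-\rho'^\alpha\|_{1/\alpha}\le\|\rho-\rho'\|_1^\alpha$
\cite{Ando}. By Theorem \ref{thm:finite}, their limits are the limits as $j\to\infty$ of their
values in $\Phi^{(j)}$. These are given by \eqref{onemode} and \eqref{integrals}.
\end{proof}

An estimator $\hat\theta$ is any measurement on $\Lambda_n$ with outcomes in $\R^p$. Define the local
minimax risk
\[
\mathcal R_n(R):=n^{d+1}\inf_{\hat\theta}\ \sup_{|\theta-\theta_0|\le R/r_n}
\mathbb E_\theta|\hat\theta-\theta|^2 .
\]

\begin{thm}\label{thm:est}
$\displaystyle\lim_{R\to\infty}\liminf_{n\to\infty}\mathcal R_n(R)
=\lim_{R\to\infty}\limsup_{n\to\infty}\mathcal R_n(R)=8\Tr G^{-1}$.
\end{thm}

\begin{proof}
The semicircle $f_*(x):=\sqrt{x(1-x)}=1/(2\cosh(s/2))$ belongs to $\cK$, and
$\check f_*=\zeta\tanh\pi\nu=\zeta/(1+2\cN)$ by \eqref{ft}. By \eqref{thermal} and
\eqref{integrals}, the law of $J(f_*)$ in $\varphi_t$ is normal with mean $t/16$ and variance
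$1/32$. Apply $T_n$, measure $16J(f_*)$ in each of the $p$ factors, and multiply the result by
$G^{-1/2}$. The outcome converges in total variation, uniformly for $|u|\le R$, to the normal law with
mean $u$ and covariance $8G^{-1}$. Projecting it onto the ball $\{|u|\le R\}$ does not increase the
error and makes the loss bounded. This proves the upper bound.

For the lower bound we use a Hellinger form of the van Trees argument \cite{GL}. Rotate the
coordinates so that $G$ is diagonal. Give $u$ the prior density $w(u)=\prod_aw_0(u_a)$, where
$w_0(x)=R^{-1}\cos^2(\pi x/2R)$ on $[-R,R]$. Let $\hat u:=r_n(\hat\theta-\theta_0)$. Let $\mu$ be the
joint law of $(u,\hat u)$, and let $\mu_\delta$ be its image when $u_a$ is replaced by $u_a-\delta$,
with $\delta>0$. Put $Z:=\hat u_a-u_a$ and $s_n^2:=\mathbb E_\mu Z^2$, which we may assume finite.
Then $\mathbb E_{\mu_\delta}Z-\mathbb E_\mu Z=\delta$ and
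$\mathbb E_{\mu_\delta}Z^2\le(s_n+\delta)^2$. The Cauchy--Schwarz inequality gives
\[
\delta^2\le\int Z^2\big(\sqrt{d\mu_\delta}+\sqrt{d\mu}\big)^2
\int\big(\sqrt{d\mu_\delta}-\sqrt{d\mu}\big)^2
\le8(s_n+\delta)^2\Big(1-\int\sqrt{d\mu\,d\mu_\delta}\Big).
\]
Measurements do not decrease the fidelity. So Corollary \ref{cor:test} gives, for any sequence of
estimators,
\[
\liminf_n\int\sqrt{d\mu\,d\mu_\delta}\ge e^{-G_{aa}\delta^2/64}\int\sqrt{w_0(x)w_0(x+\delta)}\,dx
=1-\Big(\frac{G_{aa}}{64}+\frac{\pi^2}{8R^2}\Big)\delta^2+o(\delta^2).
\]
Letting $\delta\to0$, we get $\liminf_ns_n^2\ge(G_{aa}/8+\pi^2/R^2)^{-1}$. The sum over $a$ is a
lower bound on $\liminf_n\mathcal R_n(\sqrt p\,R)$. Now let $R\to\infty$.
\end{proof}

The measurement in this proof depends on $\theta_0$. For the $XX$ chain no such prior knowledge is
needed.

\begin{ex}\label{ex:XX}
In the convention of \cite{BMMZ}, the ground state of the $XX$ chain in a field $h\in(-1,1)$
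corresponds to $\varepsilon(k,h)=\cos k-h$. Take $\Omega=(0,1)$. There are two Fermi points, each
with $v=(1-h^2)^{-1/2}$, so $G=2/(1-h^2)$. By Theorem \ref{thm:est}, the local minimax mean square
error is $4(1-h^2)/n^2$ to leading order.

Measure $\sigma_z$ at each site, and record the outcomes as occupation numbers
$\eta_x\in\{0,1\}$. Their mean is $m(h)=1-\pi^{-1}\arccos h$. Put
\[
\hat m:=\frac{\sum_{x=1}^{n-1}\sqrt{x(n-x)}\;\eta_x}{\sum_{x=1}^{n-1}\sqrt{x(n-x)}},\qquad
\hat h:=-\cos(\pi\hat m).
\]
We claim that $n(\hat h-h)$ is asymptotically normal and that, locally uniformly in $h\in(-1,1)$,
\begin{equation}\label{XX}
n^2\,\mathbb E_h(\hat h-h)^2\to4(1-h^2).
\end{equation}

Let $f\in W_0^{1,3/2}(0,1)$, extended by zero. Since $|(P_h)_{xy}|\le1/(\pi|x-y|)$, \eqref{wick} gives
\[
\mathrm{Var}_h\sum_xf(x/n)\eta_x\le\frac1{\pi^2}\sum_{l\ge1}\frac1{l^2}
\sum_x\Big(f\big(\tfrac{x+l}n\big)-f\big(\tfrac xn\big)\Big)^2 .
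\]
By H\"older's inequality, the inner sum is at most $l(l/n)^{2/3}\|f'\|_{3/2}^2$ for $l\le n$, and at
most $2n\|f'\|_{3/2}^2$ for $l>n$. So the variance is at most $C\|f'\|_{3/2}^2$, uniformly in $n$ and
$h$. We may therefore approximate $f_*\in W_0^{1,3/2}(0,1)$ by test functions and apply Lemma
\ref{lem:clt}. Along any sequence $h_n\to h$, the centred sum $\sum_xf_*(x/n)(\eta_x-m(h_n))$
converges in law and in second moment to a normal variable with variance $2c(f_*,f_*)=1/16$. Since
$\sum_xf_*(x/n)\sim\pi n/8$, the limiting variance of $n(\hat m-m(h_n))$ is $4/\pi^2$. The map
$m\mapsto-\cos\pi m$ is Lipschitz and has derivative $\pi\sqrt{1-h^2}$ at $m(h)$. This proves the
claim.

The uniform variance bound also locates the threshold in the composite problem of \cite{BMMZ}. For
$-1<h_0<h_1<1$, thresholding $\hat m$ tests $h\le h_0$ against $h\ge h_1$ with worst-case errors
$O(n^{-2}(h_1-h_0)^{-2})$. Suppose that $h_0$ and $h_1$ converge to a common point of $(-1,1)$.
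Together with Corollary \ref{cor:test}, we conclude that both errors can tend to zero if and only if
$n(h_1-h_0)\to\infty$.
\end{ex}

\begin{rem}
Semicircular weights are known from the best \emph{linear} unbiased estimation of the mean of a
stationary sequence whose spectral density vanishes linearly at the origin \cite{Aden}. In Example
\ref{ex:XX} they are locally asymptotically minimax among all quantum measurements on the block.
\end{rem}

\section{Comments on classicality}\label{sec:class}

The symbols $P_\theta$ commute with one another, and in the $XX$ chain a product measurement is
optimal for estimation. Moreover, for scalar symbols bounded away from $0$ and $1$, the various
regularized quantum R\'enyi divergences coincide \cite{MM}. One might therefore expect the local
problem to be classical. It is not.

\begin{prop}
Assume (A1)--(A3), and let $u\ne0$. There are no pairs of commuting density operators whose Le Cam
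distance from $(\rho_n^0,\rho_n^u)$ tends to zero.
\end{prop}

\begin{proof}
For commuting states, $F(\rho,\sigma)=\Tr\sqrt\rho\sqrt\sigma$. Both sides are monotone under
channels and uniformly continuous. So if such pairs existed, the two quantities would have the same
limit for $(\rho_n^0,\rho_n^u)$. By Corollary \ref{cor:test}, this would force $\kappa_{1/2}=1/64$.
But $\kappa_{1/2}>1/64$, because $\pi^2>8$.
\end{proof}

\begin{rem}
The gap has an operational meaning. The optimal estimator $16J(f_*)$ of $t$ is normal with variance
$8$. The best test between $\varphi_0$ and $\varphi_t$ based on its outcome therefore has total error
$e^{-t^2/64+o(t^2)}$ as $t\to\infty$. On the other hand, the inequality
$\mathrm{err}(\rho,\sigma)\le\Tr\sqrt\rho\sqrt\sigma$ of \cite{Aud} and Corollary \ref{cor:test} give
$\mathrm{err}(\varphi_t,\varphi_0)\le e^{-\kappa_{1/2}t^2}$. For large $t$, testing through this
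estimator is thus strictly suboptimal.
\end{rem}

\section{Conclusion}

For one band of free fermions satisfying (A1)--(A3), a single copy of the ground state in a region
of linear size $n$ resolves the parameters on the scale $n^{-(d+1)/2}$. On that scale the whole
statistical model converges to copies of one Gaussian family, and the geometry is summarized by the
matrix \eqref{G}.

Several extensions remain open. In an interacting Luttinger liquid one expects a related limit, with
a matrix $G$ that involves the Luttinger parameter. Lemma \ref{lem:channel} and the recovery argument
do not use quasi-freeness, so the missing inputs are analogues of Lemma \ref{lem:clt} and
Proposition \ref{prop:entropy}. At a Lifshitz transition (A1) fails, and our proof does not
determine the local scale. Finally, for $d\ge2$ the entire Fermi surface can be treated as the
unknown. Formula \eqref{G} then suggests a quantum white noise model on $S$, but our theorem covers
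only finitely many parameters.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{An extrapolation inequality}

\begin{lemma}\label{lem:extrap}
For $R,\eta>0$ there is a constant $C$ with the following property. Let $q$ be a trigonometric
polynomial in one variable of degree at most $Rn$, and let $I\subset\T$ be an interval of length
$1/n$ within distance $R/n$ of a point $k$. Then
\[
|q(k)|^2\le Cn\,\delta^{-\eta}\int_\T(1_I+\delta)|q|^2,\qquad0<\delta\le1 .
\]
\end{lemma}

\begin{proof}
Let $y(t):=q(k+t/n)$ and $I':=n(I-k)\subseteq[-R-1,R+1]$. The constants $C_i$ below depend only on
$R$. The Cauchy--Schwarz inequality for the Fourier coefficients gives
$|y^{(m)}|\le C_1^m\sqrt n\,\|q\|_2$ on $\R$ for $m\ge1$. If $T$ is the Taylor polynomial of $y$ at
$0$ of degree $m-1$, it follows that $|y-T|\le C_2^m\sqrt n\,\|q\|_2/m!$ on $I'$. The normalized
Legendre polynomials of $I'$ grow at most exponentially with their degree at bounded distance from
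$I'$. Expanding $T$ in them gives $|T(0)|\le C_3^m\|T\|_{L^2(I')}$. Therefore
\[
|q(k)|^2=|T(0)|^2\le C_4^m\,n\Big(\int_I|q|^2+(m!)^{-2}\int_\T|q|^2\Big).
\]
Take the least $m\ge1$ with $(m!)^{-2}\le\delta$. Then $m=o(\log(1/\delta))$ as $\delta\to0$, so
$C_4^m\le C\delta^{-\eta}$.
\end{proof}

\section{Spectral calculations on an interval}\label{app:interval}

The change of variables below is classical \cite{KP,HL}. Let $s=\log\frac x{1-x}$ and
$s'=\log\frac y{1-y}$. Then
\[
\frac{dx}{ds}=x(1-x)=\frac1{4\cosh^2(s/2)},\qquad
\frac{\sqrt{x(1-x)y(1-y)}}{x-y}=\frac1{2\sinh((s-s')/2)} .
\]
We use the Fourier transforms
\begin{equation}\label{ft}
\int_\R\frac{e^{-i\nu s}\,ds}{2\cosh(s/2)}=\frac\pi{\cosh\pi\nu},\qquad
\int_\R\frac{e^{-i\nu s}\,ds}{4\cosh^2(s/2)}=\frac{\pi\nu}{\sinh\pi\nu}.
\end{equation}
Inverting them and shifting $s$ by $\pm i\pi$ gives
\begin{equation}\label{ft2}
\frac1{4\pi i\sinh\frac{s-i0}2}=\frac1{2\pi}\int_\R\frac{e^{i\nu s}\,d\nu}{1+e^{2\pi\nu}},\qquad
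-\frac1{4\sinh^2\frac{s+i0}2}=\int_\R\frac{\nu e^{i\nu s}\,d\nu}{1-e^{-2\pi\nu}} .
\end{equation}
The form $c$ has the kernel $-(2\pi)^{-2}(x-y+i0)^{-2}$. So the second identities in \eqref{ft} and
\eqref{ft2} give \eqref{thermal}.

\begin{lemma}\label{lem:hilbert}
Let $\sQ$, $\cL^{[1]}$ and $\sigma_\psi$ be as in the proof of Proposition \ref{prop:entropy}. For
$\psi\in L^2(0,1)$, the measure $\sigma_\psi$ is absolutely continuous, and
\[
\iint\cL^{[1]}\,d\sigma_\psi\,d\overline{\sigma_\psi}=4\pi^2\int_0^1x(1-x)|\psi(x)|^2dx,\qquad
\iint\cL^{[1]}\,d|\sigma_\psi|\,d|\sigma_\psi|\le\pi^2\|\psi\|_2^2 .
\]
\end{lemma}

\begin{proof}
Map $\psi$ to $\sqrt{x(1-x)}\,\psi(x)\in L^2(ds)$, and let $\tilde\psi$ be the unitary Fourier
transform of the result. The kernel of $\sQ$ is $(2\pi i)^{-1}(x-y-i0)^{-1}$. By \eqref{ft2}, $\sQ$
becomes multiplication by $\lambda(\nu)=(1+e^{2\pi\nu})^{-1}$. By \eqref{ft},
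$\tilde1(\nu)=\sqrt{\pi/2}\,/\cosh\pi\nu$. Thus $\sigma_\psi$ is the image of
$\tilde1\tilde\psi\,d\nu$ under $\lambda$. Since $\cL(\lambda(\nu))=-2\pi\nu$, we find
\[
\tilde1(\nu)\,\cL^{[1]}(\lambda(\nu),\lambda(\nu'))\,\tilde1(\nu')
=\frac{2\pi^2(\nu-\nu')}{\sinh\pi(\nu-\nu')} .
\]
By \eqref{ft}, this is the Fourier kernel of multiplication by $4\pi^2x(1-x)$, which proves the
identity. That operator has norm $\pi^2$. Applying it to $|\tilde\psi|$ proves the inequality.
\end{proof}

\end{document}
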